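# When Client-Side Conflict Resolution Suffices in Federated Alignment with Shared Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated alignment must balance $M$ objectives across clients that see different prompts. When each client chooses its own objective weights, the weights disagree, and the analysis of FIRM charges this disagreement as a permanent error. We show that the error is avoidable when clients share their reward models.

For finite prompt and response sets and unrestricted policies, we give a protocol in which each client solves its own max–min improvement problem exactly and uploads a policy, but no weights. No global objective ever decreases, and the Pareto gap contracts by a factor $1-\omega_M$ per round, where $\omega_M$ is an explicit overlap coefficient. Under our aggregation rule, this is the exact worst-case factor for clients that do not harm their own objectives. Without a KL penalty, such clients and a server that cannot see rewards can guarantee monotone convergence if and only if every $M$ prompts have a common client. With bounded rewards and $\omega_M>0$, batches of $M$ prompts suffice. The expected gap after $R$ rounds is then $O(R^{-1/(M-1)})$, uniformly in the dataset size, and the batch size and exponent are optimal for batch-wise resolution.

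We also analyze an actor–critic variant for smooth parametric policies, in which the server applies the inverse of a nondegenerate pooled Fisher matrix. With independent samples, $\omega_M>0$ and any fixed batch size $B\ge M$, its stationarity residual vanishes when the critic and function-approximation errors do.

## 1 Introduction

A language model is usually aligned to several goals at once, and a gain in helpfulness is of little use if it costs harmlessness. Fixed objective weights can reach a Pareto-optimal policy, but that policy may be worse than the initial one on some objective. Conflict-resolution methods such as MGDA (Désidéri, 2012) adapt the weights so that all objectives improve together. In a federation, however, each client can check improvement only on its own prompts. This raises a question: *When can clients that resolve conflicts on their own reach a globally Pareto-optimal policy without ever harming a global objective?*

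Most federated methods coordinate the weights at the server (Yang et al., 2023; Askin et al., 2025; Dehghanpour et al., 2026). FIRM (Anonymous, 2027) instead solves a regularized MGDA problem at each client and averages the resulting models. Its authors call the inconsistency between client weights *multi-objective disagreement drift*. Even with an exact critic, their stationarity bound contains the residual

$$\frac{M^{3/2}}{\beta}\Big(\frac1{\sqrt B}+\alpha K+\zeta_{\rm het}\Big),\tag{1}$$

where $\beta$ is the regularization strength, $B$ the batch size, $\alpha$ the step size, $K$ the number of local steps and $\zeta_{\rm het}$ the gradient heterogeneity. This residual does not decay with training, and the bound does not protect individual objectives.

We study the regime of FIRM's main experiments, in which clients share reward models and differ in their prompts. We propose **PACT** (**P**osterior-**A**veraged **C**lient **T**rade-offs). At each prompt, the server mixes the clients' policies according to the probability that the prompt came from each client. Local gains then add up to global gains, whatever weights the clients used. Two inequalities of Helly type show that these local gains are large whenever a global improvement exists.

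Our contributions are as follows. 1) For unrestricted policies and exact local solves, we find the exact worst-case rate of client-side resolution under posterior averaging, for every collection of prompt distributions (Theorem 4.1). 2) With a KL penalty, connected clients and prompts that identify the weights, the clients' weights reach consensus without being communicated (Proposition 4.3). 3) With bounded rewards and positive overlap, batches of $M$ prompts leave no error floor, and we determine the optimal exponent (Theorem 4.4). 4) For smooth parametric policies and a server with access to the pooled Fisher matrix, we prove an actor–critic bound whose residual vanishes with the approximation errors, without regularizing the weights (Theorem 4.7).

**Additional Related Work.** Appendix A discusses earlier work and the origins of the techniques.

## 2 Problem Formulation

There are $C$ clients, $M\ge2$ objectives, a finite prompt set $\mathcal X$ with $|\mathcal X|\ge M$, and a finite response set $\mathcal Y$. Client $c$ has prompt distribution $\rho_c$. The pooled distribution $\rho=\frac1C\sum_c\rho_c$ is positive on $\mathcal X$. All clients share the reward $\mathbf r(x,y)\in\mathbb R^M$, a positive reference policy $\pi^{\rm ref}$, and a KL coefficient $\tau\ge0$.

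A policy $\pi$ assigns a response distribution $\pi_x$ to each prompt. For a response distribution $q$, define

$$f^j_x(q)=\mathbb E_{y\sim q}\,\mathbf r_j(x,y)-\tau\,\mathrm{KL}(q\|\pi^{\rm ref}_x).$$

The local and global objectives are

$$J^{j,c}(\pi)=\sum_x\rho_c(x)f^j_x(\pi_x),\qquad J^j=\frac1C\sum_cJ^{j,c}.$$

We write $\Delta_M$ for the probability simplex.

**Definition 2.1 (Pareto gap).** The global and local gaps are

$$U(\pi)=\max_{\pi'}\min_j\,[J^j(\pi')-J^j(\pi)],\qquad U_c(\pi)=\max_{\pi'}\min_j\,[J^{j,c}(\pi')-J^{j,c}(\pi)].$$

This is the merit function of Tanabe et al. (2024). It vanishes exactly at weakly Pareto-optimal policies. For $\tau>0$, these are Pareto-optimal by strict concavity.

**Definition 2.2 (Admissible upload).** Given the current policy $\pi$, an upload of client $c$ is a policy $\pi^c$ on the support of $\rho_c$. It is *admissible* if $J^{j,c}(\pi^c)\ge J^{j,c}(\pi)$ for every $j$.

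**Definition 2.3 (Overlap coefficient).** Let $P(c\mid x)=\rho_c(x)/(C\rho(x))$ be the posterior probability of client $c$ given prompt $x$. Define

$$\omega_M=\min_{S\subseteq\mathcal X,\ 1\le|S|\le M}\ \sum_c\min_{x\in S}P(c\mid x).$$

We have $0\le\omega_M\le1$. It is positive exactly when every $M$ prompts lie in the support of a common client.

## 3 PACT Algorithm for LLM Alignment

**Client-Side Conflict Resolution.** Each client maximizes its smallest objective gain. For $\tau>0$, the solution is the tilted policy

$$\pi^\lambda_x(y)\propto\pi_x^{\rm ref}(y)\,e^{\lambda\cdot\mathbf r(x,y)/\tau}$$

with weights given by a convex problem in $M$ variables (Lemma B.1):

$$\lambda^c_r\in\arg\min_{\lambda\in\Delta_M}\mathbb E_{x\sim\rho_c}\mathrm{KL}(\pi_{r,x}\|\pi^\lambda_x).\tag{2}$$

**Posterior Averaging.** The server averages the clients' joint distributions of prompt and response, then conditions on the prompt. Equivalently, it fits one policy by maximum likelihood to the pooled distribution of improved responses.

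> **Algorithm 1: PACT.** For $r=0,\dots,R-1$:
>
> 1. The server broadcasts $\pi_r$.
> 2. Client $c$ uploads $\pi^c_r\in\arg\max_{\pi'}\min_j\,[J^{j,c}(\pi')-J^{j,c}(\pi_r)]$.
> 3. The server sets $\pi_{r+1,x}=\sum_cP(c\mid x)\,\pi^c_{r,x}$.

**Mini-Batch PACT.** Suppose $\rho_c$ is the empirical distribution of a list of $N$ prompts, and $B$ divides $N$. In each round, every client shuffles its list and splits it into batches of size $B$. Step 2 is solved separately on each batch, starting from $\pi_r$. The new policy at $x$ is the average of the batch solutions over all occurrences of $x$. This is a round of Algorithm 1 with the batches acting as clients. Expectations over responses remain exact.

## 4 Theoretical Analysis

### 4.1 The Exact Rate under Prompt Heterogeneity

Measure the clients' disagreement in round $r$ by

$$D_r=\frac1C\sum_c\mathbb E_{x\sim\rho_c}\mathrm{KL}(\pi^c_{r,x}\|\pi_{r+1,x})\ge0.$$

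**Theorem 4.1 (Exact rate of client-side resolution).** *Fix any prompt distributions $\rho_1,\dots,\rho_C$ and any $\tau\ge0$.*

*(a) For all rewards and every initial policy, PACT satisfies*

$$J^j(\pi_{r+1})\ge J^j(\pi_r)+\omega_MU(\pi_r)+\tau D_r\quad\text{for all }j,$$

$$U(\pi_R)\le(1-\omega_M)^R\,U(\pi_0).$$

*(b) For every $R$ and $\delta>0$, there is a two-response instance with $U(\pi_0)>0$ on which every sequence of admissible uploads, combined by posterior averaging, satisfies*

$$U(\pi_R)\ge\big((1-\omega_M)^R-\delta\big)U(\pi_0).$$

*(c) Let $\omega_M=0$ and $\tau=0$. Consider any server that learns about the rewards only through admissible uploads and never decreases a global objective. On some instance, $U(\pi_r)=U(\pi_0)>0$ for all $r$.*

**Interpretation of the Bound.** The rate does not depend on the reward scale, the KL coefficient or the number of responses. Disagreement has a favorable sign, since it adds $\tau D_r$ to every objective. Part (b) allows clients to use memory and full knowledge of the instance. For $\tau=0$, parts (a) and (c) show that $\omega_M>0$ is necessary and sufficient.

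**Remark 4.2 (Why posterior weights).** Let $\tau=0$, and suppose the server uses

$$\pi^+_x=\pi_x+\sum_cW(c\mid x)(\pi^c_x-\pi_x)$$

with coefficients that depend only on the prompt distributions. If admissible uploads never decrease a global objective, then $W(c\mid x)/P(c\mid x)$ is constant on each client's support (Appendix C.2). Uniform averaging generally fails this condition.

When $\omega_M=0$, a KL penalty and informative prompts can still give convergence.

**Proposition 4.3 (Consensus without exchanging weights).** *Let $\tau>0$. Suppose that $\lambda\mapsto\pi^\lambda_x$ is injective on $\Delta_M$ for every $x$, and that the graph joining clients with a common prompt is connected. Then there is $\lambda^*\in\Delta_M$ such that PACT satisfies $\pi_r\to\pi^{\lambda^*}$ and $\lambda^c_r\to\lambda^*$ for every client. The limit is Pareto-optimal and is at least as good as $\pi_0$ on every objective.*

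### 4.2 Finite Batches

**Theorem 4.4 (Batches of $M$ prompts suffice).** *Let the rewards lie in $[0,1]^M$ and let $R\ge1$.*

*(a) Suppose $\omega_M>0$ and $B\ge M$. If $\tau>0$, suppose also that $\pi_0=\pi^{\rm ref}$. Then mini-batch PACT never decreases a global objective, and for every dataset size,*

$$\mathbb E\,U(\pi_R)\le e^{-\omega_MR/(48M)}\,U(\pi_0)+\frac{48M}{\omega_MB}\Big(\frac{96}{\omega_MR}\Big)^{1/(M-1)}.$$

*(b) Let $\tau=0$, and allow each batch any update that is admissible for that batch. For every $B\ge M$ and $R$, there is an instance with identical clients on which*

$$\mathbb E\,U(\pi_R)\ge\frac{R^{-1/(M-1)}}{20B}.$$

*For $B<M$, there is an instance with identical clients on which $U(\pi_r)\ge1/(2M)$ for all $r$.*

### 4.3 An Actor–Critic Variant

We now allow a parametric policy $\pi_\theta$, sampled actions, an inexact critic and local gradient steps. Clients share a finite MDP whose initial state is the prompt.

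Let $\nu^\theta_x$ be the normalized discounted distribution of state–action pairs $z$ starting from $x$. In the one-step model of Section 2, it is the law of $(x,y)$. Put

$$\nu^\theta_c=\sum_x\rho_c(x)\nu^\theta_x,\qquad \nu^\theta=\frac1C\sum_c\nu^\theta_c.$$

Let $\psi_\theta(z)$ be the score and $A^\theta(z)\in\mathbb R^M$ the advantage vector, scaled so that $\nabla J^j=\mathbb E_{\nu^\theta}[A^\theta_j\psi_\theta]$. The pooled Fisher matrix, the natural gradients and the stationarity gap are

$$F(\theta)=\mathbb E_{\nu^\theta}[\psi_\theta\psi_\theta^\top],\qquad w_j=F^{-1}\nabla J^j,\qquad \mathcal G(\theta)=\min_{\lambda\in\Delta_M}\Big\|\sum_j\lambda_j\nabla J^j(\theta)\Big\|^2.$$

> **Algorithm 2: PACT-AC.** In round $r$, client $c$ starts at $\theta^c_{r,0}=\theta_r$ and repeats the following for $k=0,\dots,K-1$:
>
> 1. Draw $z_1,\dots,z_B$ independently from $\nu_c^{\theta^c_{r,k}}$ and obtain critic estimates $\hat A(z_i)\in\mathbb R^M$.
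> 2. Choose $\lambda\in\Delta_M$ minimizing $\frac1B\sum_i(\lambda\cdot\hat A(z_i))^2$. Call the minimum $V^c_{r,k}$.
> 3. Set $\theta^c_{r,k+1}=\theta^c_{r,k}+\frac\alpha B\sum_i(\lambda\cdot\hat A(z_i))\,\psi_{\theta^c_{r,k}}(z_i)$.
>
> With $\mu$ as in Assumption 4.5, the server sets
> $$\theta_{r+1}=\theta_r+\mu F(\theta_r)^{-1}\frac1C\sum_c(\theta^c_{r,K}-\theta_r).$$

Each client uploads one model difference and computes one policy gradient per step. The server needs $F$, which depends on the pooled prompts but not on the rewards.

**Assumption 4.5 (Regularity).** All global and local iterates lie in a convex set $\Theta$ on which:

- (a) $\|\psi_\theta\|\le G$, $|A^\theta_j|\le1$, and $F(\theta)\succeq\mu I$ for some $\mu>0$;
- (b) the maps $\nabla J^j$, $w_j$ and $\theta\mapsto\big(\sqrt{\nu^\theta_c(z)}\,A^\theta_j(z)\big)_z$ are $L$-Lipschitz in Euclidean norms;
- (c) $J^1(\theta)-J^1(\theta_0)\le\Gamma$.

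**Assumption 4.6 (Approximation).** At a local step with parameter $\theta=\theta^c_{r,k}$, let

$$(e^c_{r,k})^2=\max_j\frac1B\sum_i\Big(|\hat A_j(z_i)-A^\theta_j(z_i)|+|A^\theta_j(z_i)-w_j(\theta)\cdot\psi_\theta(z_i)|\Big)^2.$$

We assume $\mathbb E(e^c_{r,k})^2\le\varepsilon^2$.

The two summands are the critic error and the compatible function-approximation error (Sutton et al., 1999; Agarwal et al., 2021).

**Theorem 4.7 (Finite-time bound for PACT-AC).** *Suppose Assumptions 4.5 and 4.6 hold and $0<\alpha K\le\mu/(2(1+\mu)LG^2)$. On every sample path and for every objective,*

$$J^j(\theta_{r+1})-J^j(\theta_r)\ge\frac{\mu\alpha}{C}\sum_{c,k}\Big(\tfrac12V^c_{r,k}-(e^c_{r,k})^2\Big).\tag{3}$$

*If also $\omega_M>0$ and $B\ge M$, then*

$$\frac1R\sum_{r<R}\mathbb E\,\mathcal G(\theta_r)\le\frac{145MG^2}{\omega_M}\Big(\delta+\frac{(B\delta)^{1/M}}B\Big),\qquad \delta=\underbrace{\frac{\Gamma}{\mu\alpha KR}}_{\text{optimization}}+\underbrace{\varepsilon^2}_{\text{approximation}}.\tag{4}$$

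**Interpretation of the Bound.** When $\varepsilon=0$, no global objective decreases, almost surely, and (4) tends to zero with $\alpha$, $K$ and $B$ all fixed. This holds although weights and gradients use the same batch. When $\varepsilon>0$, the residual is at most of order $MG^2(\varepsilon^2+1/B)/\omega_M$. The hypotheses differ from those behind (1): FIRM's analysis permits client-specific rewards and dynamics, Markovian samples and plain averaging.

**Remark 4.8 (Scope of the assumptions).** Shared prompts are not essential in (4). If the $M\times M$ matrices $Q_c=\mathbb E_{\nu_c^\theta}[A^\theta(A^\theta)^\top]$ satisfy $Q_c\succeq\frac\omega C\sum_{c'}Q_{c'}$ on $\Theta$ for some $\omega>0$, then $\omega$ can replace $\omega_M$. Appendix C.5 also gives a class of models satisfying both assumptions with $\varepsilon=0$.

**Proof Sketch.** Posterior averaging, or its first-order analogue $F^{-1}$, turns the average of the clients' gains into a gain for each global objective. By duality, a client's available gain is the minimum over $\lambda\in\Delta_M$ of a sum of nonnegative convex functions, one per prompt. The simplex has dimension $M-1$, so a global improvement splits into improvements involving at most $M$ prompts each. The clients together realize a fraction $\omega_M$ of each piece (Lemma B.3). For sampled batches, random thresholds turn the functions into convex sets, and Helly's theorem bounds the probability that no weight vector lies in all of them (Lemma B.4).

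## 5 Examples

**Broad Clients.** Identical prompt distributions give $\omega_M=1$. If a fraction $\phi$ of the clients satisfies $\rho_c\ge\kappa\rho$, then $\omega_M\ge\phi\kappa$ for every $M$, however specialized the other clients are.

**Two versus Three Objectives.** Take three prompts and three clients, each uniform on a different pair of prompts. Then $\omega_2=1/2$ and $\omega_3=0$. With two objectives, PACT at least halves the gap in each round, for all rewards. With three objectives and $\tau=0$, it can stall, because an improvement may require changing all three prompts together. The client graph is connected, so Proposition 4.3 restores convergence when $\tau>0$ and each prompt identifies the weights.

## 6 Conclusion

With shared rewards, disagreement between client-side weights need not cause an error floor. Under posterior averaging, the worst-case cost of resolving conflicts locally is determined by the $M$-wise overlap of the clients' prompts. The same mechanism handles finite batches and, with Fisher preconditioning, actor–critic updates.

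**Limitations.** The exact rates require unrestricted policies and exact local solves. Posterior averaging uses the clients' prompt distributions, and PACT-AC needs the exact pooled Fisher matrix, so neither is plain FedAvg. We do not show that the exponent in (4) is optimal. We do not treat client-specific reward models, and we report no experiments.

## A Related Work

**1) Federated Multi-Objective Optimization.** FIRM is the closest work and supplies the question studied here. Yang et al. (2023) and Askin et al. (2025) send objective-specific information to the server. FedHV (Dehghanpour et al., 2026) sends objective values and receives common weights. These methods allow more general heterogeneity than we do, and their main guarantees concern stationarity.

**2) Stochastic Conflict Resolution.** Hu et al. (2026) show that non-conflicting convex combinations of exact gradients converge to Pareto stationarity. With sampled gradients the MGDA direction is biased, and common remedies are growing batches or gradient tracking (Chen, 2026; Fernando et al., 2023). Theorem 4.7 uses compatibility instead. Computing weights from quantities cheaper than parameter gradients goes back to Sener and Koltun (2018), and He and Maghsudi (2025) use advantages for this purpose. Our server step is a natural-gradient step (Kakade, 2001), related to Fisher-weighted merging (Matena and Raffel, 2022).

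**3) Decentralized Exchange.** Prompts act like traders, objectives like goods, and clients like groups within which trade is possible. In convex economies with $M$ goods, optimality within all groups of $M$ traders implies Pareto optimality (Madden, 1975; Graham et al., 1976). Under smoothness and a commonly held good, pairs suffice (Feldman, 1973). These are the qualitative antecedents of Theorem 4.1 and Proposition 4.3. We add exact rates for overlapping clients, the batch rate, and the extension to policy gradients.

**4) Convex Geometry.** The sparse decomposition in Lemma B.3 is a standard device, used for example by Tseng and Yun (2009). The quantity $\omega_M$ is the smallest Doeblin coefficient of $M$ rows of $P(c\mid x)$ (see Makur and Singh, 2024). Lemma B.4 is a functional relative of the fractional Helly theorem (Kalai, 1984). Its proof uses the support-constraint argument of Gärtner and Welzl (2001) and Calafiore and Campi (2005).

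## B Technical Foundations

We use Helly's theorem in the following form. If a finite family of convex subsets of $\Delta_M$ has empty intersection, then so does a subfamily of at most $M$ sets.

### B.1 Duality and Aggregation

**Lemma B.1 (Dual form of the gap).** *For a policy $\pi$, let $\ell_x(\lambda)=\max_q\sum_j\lambda_j[f^j_x(q)-f^j_x(\pi_x)]$. Each $\ell_x$ is finite, nonnegative and convex on $\mathbb R^M$, and*

$$U_c(\pi)=\min_{\lambda\in\Delta_M}\sum_x\rho_c(x)\ell_x(\lambda),\qquad U(\pi)=\min_{\lambda\in\Delta_M}\sum_x\rho(x)\ell_x(\lambda).$$

*For $\tau>0$ and $\lambda\in\Delta_M$, we have $\ell_x(\lambda)=\tau\,\mathrm{KL}(\pi_x\|\pi^\lambda_x)$. Step 2 of PACT then returns $\pi^{\lambda^c_r}$ on the client's support.*

*Proof.* The function $\ell_x$ is a maximum of linear functions with bounded coefficients, one of which is zero. Write $\min_j$ as a minimum over $\Delta_M$. The resulting function is continuous, linear in $\lambda$ and concave in the policy, on compact convex domains. The minimax theorem gives both formulas.

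For $\tau>0$, the function $\sum_j\lambda_jf^j_x(q)$ equals a constant minus $\tau\,\mathrm{KL}(q\|\pi^\lambda_x)$. A primal and a dual optimizer form a saddle point, which gives the last claim. ∎

**Lemma B.2 (Local gains add).** *If $\pi^+_x=\sum_cP(c\mid x)\pi^c_x$, then*

$$J^j(\pi^+)=\frac1C\sum_cJ^{j,c}(\pi^c)+\frac\tau C\sum_c\mathbb E_{x\sim\rho_c}\mathrm{KL}(\pi^c_x\|\pi^+_x).$$

*Proof.* Expected rewards are linear in the response distribution, and

$$\sum_cP(c\mid x)\mathrm{KL}(\pi^c_x\|\pi_x^{\rm ref})=\mathrm{KL}(\pi^+_x\|\pi_x^{\rm ref})+\sum_cP(c\mid x)\mathrm{KL}(\pi^c_x\|\pi^+_x).$$

Multiply by $\rho(x)$, use $\rho(x)P(c\mid x)=\rho_c(x)/C$, and sum over $x$. ∎

We also use a direct consequence of Definition 2.1: if every global objective increases by at least $g$, then $U$ decreases by at least $g$.

### B.2 Local-to-Global Inequalities

**Lemma B.3 (Clients).** *Let $\ell_x:\mathbb R^M\to[0,\infty)$ be convex for each $x$. Then*

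$$\frac1C\sum_c\min_{\lambda\in\Delta_M}\sum_x\rho_c(x)\ell_x(\lambda)\ \ge\ \omega_M\min_{\lambda\in\Delta_M}\sum_x\rho(x)\ell_x(\lambda).$$

*Proof.* For $w\in\mathbb R_+^{\mathcal X}$, put $\Phi(w)=\min_{\lambda\in\Delta_M}\sum_xw_x\ell_x(\lambda)$. This function is nonnegative, monotone, positively homogeneous and superadditive. We may assume $\Phi(\rho)>0$.

Let $\lambda^*$ attain $\Phi(\rho)$. There are subgradients $g_x\in\partial\ell_x(\lambda^*)$ with $\sum_x\rho(x)g_x\cdot(\lambda-\lambda^*)\ge0$ on $\Delta_M$. Set

$$b_x=g_x+(\ell_x(\lambda^*)-g_x\cdot\lambda^*)\mathbf 1,\qquad \bar b=\sum_x\rho(x)b_x.$$

For all $\lambda\in\Delta_M$,

$$\ell_x(\lambda)\ge b_x\cdot\lambda,\qquad \bar b\cdot\lambda\ge\Phi(\rho).\tag{5}$$

In particular, $\bar b\ne0$.

The cone $\{w\ge0:\sum_xw_xb_x\in\mathbb R\bar b\}$ contains $\rho$. It is the nonnegative orthant cut by $M-1$ linear equations, so it is generated by its extreme rays. Each extreme ray has at most $M$ nonzero coordinates. Otherwise the equations would have a solution space of dimension at least two on its support, and the ray could be split.

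Hence $\rho=\sum_kw^k$, where $w^k\ge0$ has support $S_k$ of size at most $M$ and $\sum_xw^k_xb_x=t_k\bar b$. Summing over $k$ gives $\sum_kt_k=1$. We have $\Phi(w^k)\ge t_k\Phi(\rho)$, by (5) when $t_k\ge0$ and by nonnegativity otherwise. Therefore

$$\sum_c\Phi(\rho_c/C)\ \ge\ \sum_c\sum_k\Phi\big(P(c\mid\cdot)\,w^k\big)\ \ge\ \sum_k\Big(\sum_c\min_{x\in S_k}P(c\mid x)\Big)\Phi(w^k)\ \ge\ \omega_M\Phi(\rho).\qquad∎$$

**Lemma B.4 (Batches).** *Let $\ell_1,\ell_2,\dots$ be independent draws from a distribution on finitely many continuous convex functions $\Delta_M\to[0,1]$. Put*

$$u=\min_\lambda\mathbb E\,\ell_1(\lambda),\qquad m_n=\mathbb E\min_\lambda\sum_{i\le n}\ell_i(\lambda).$$

*For $B\ge M$ and $s=Bu/(12M)$, we have $m_B\ge\min\{s,s^M\}$. Consequently,*

$$u\le H_B(m_B/B),\qquad H_B(v):=12M\Big(v+\frac{(Bv)^{1/M}}B\Big).$$

*The function $H_B$ is increasing and concave, with $H_B(0)=0$.*

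*Proof.* Assume $u>0$. Draw independent thresholds $T_i$ uniformly from $[0,1]$, and let $\mathcal K_i=\{\lambda\in\Delta_M:\ell_i(\lambda)\le T_i\}$. These sets are compact and convex. Every fixed $\lambda$ lies outside $\mathcal K_i$ with probability $\mathbb E\ell_i(\lambda)\ge u$.

Let $p_n$ be the probability that $\mathcal K_1\cap\dots\cap\mathcal K_n\ne\emptyset$. Condition on the functions and let $\hat\lambda$ minimize their sum. An empty intersection requires some set to exclude $\hat\lambda$, which has conditional probability at most $\sum_i\ell_i(\hat\lambda)$. Thus

$$m_n\ge1-p_n.\tag{6}$$

*Step 1: a sample of size $3M/u$ is likely to have empty intersection.* When the first $n$ sets intersect, let $\lambda_n$ be the minimum-norm point of their intersection.

Suppose the first $n+1$ sets intersect. Together with the convex set $\{\lambda\in\Delta_M:\|\lambda\|<\|\lambda_{n+1}\|\}$, they have empty intersection. The subfamily supplied by Helly's theorem must include this last set. So at most $M-1$ of the $\mathcal K_i$ already determine $\lambda_{n+1}$, and removing any other set leaves it unchanged.

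If $\lambda_n\notin\mathcal K_{n+1}$, then either the intersection becomes empty, or removing $\mathcal K_{n+1}$ changes $\lambda_{n+1}$. By independence and exchangeability,

$$u\,p_n\le(p_n-p_{n+1})+\frac{M-1}{n+1}\,p_{n+1}.$$

Since $p_{n+1}\le p_n$, this gives $p_{n+1}\le(1-u/2)p_n$ once $n\ge2(M-1)/u$. Put

$$n_*=\lceil2(M-1)/u\rceil+\lceil2/u\rceil\le3M/u.$$

Then $p_{n_*}\le e^{-1}<1/2$.

*Step 2: $B\ge n_*$.* Split the batch into blocks of size $n_*$. The minimum of a sum is at least the sum of the minima, so (6) gives

$$m_B\ge\tfrac12\lfloor B/n_*\rfloor\ge\frac B{4n_*}\ge s.$$

*Step 3: $M\le B<n_*$.* If $n_*$ sets have empty intersection, then some $M$ of them do. A uniformly random $B$-subset contains those $M$ with probability $\binom BM/\binom{n_*}M\ge(B/(en_*))^M$. Hence

$$m_B\ge1-p_B\ge\tfrac12(4s/e)^M\ge s^M,$$

because $(4/e)^2>2$.

In both cases $s\le m_B+m_B^{1/M}$, which is the stated bound on $u$. ∎

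**Lemma B.5 (Sampling without replacement).** *If the functions are drawn uniformly from a list of length $N\ge B$, then $m_B$ does not decrease when they are drawn without replacement.*

*Proof.* This is the comparison of Hoeffding (1963). Draw $B$ positions with replacement and let $n$ be their count vector. Complete the distinct positions uniformly to a $B$-subset $S$. By symmetry, $S$ is uniform and $\mathbb E[n\mid S]=\mathbf 1_S$. Apply Jensen's inequality to the concave function $w\mapsto\min_\lambda\sum_iw_i\ell_i(\lambda)$. ∎

## C Main Proofs

### C.1 Proof of Theorem 4.1

**(a)** Client $c$ gains at least $U_c(\pi_r)$ on each local objective. By Lemma B.2, each global objective gains at least $\frac1C\sum_cU_c(\pi_r)+\tau D_r$. By Lemmas B.1 and B.3, the first term is at least $\omega_MU(\pi_r)$. Thus $U(\pi_{r+1})\le(1-\omega_M)U(\pi_r)$.

**(b)** Choose distinct prompts $x_1,\dots,x_M$ attaining $\omega_M$. This is possible because enlarging $S$ cannot increase the sum in Definition 2.3. Let $\mathcal Y=\{0,1\}$ and let $\pi^{\rm ref}$ be uniform. For small $\epsilon>0$, set

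$$\mathbf r(x_i,1)=\frac1{\epsilon^2\rho(x_i)}\Big(\mathbf e_i-\frac{1-\epsilon}M\mathbf 1\Big),$$

and set all other rewards to zero. The initial policy always answers $0$.

Write $t_i=\pi_{x_i}(1)$, and let a bar denote an average over $i$. Every KL penalty lies in $[0,\tau\log2]$. Apart from this penalty,

$$J^j=\epsilon^{-2}\big(t_j-(1-\epsilon)\bar t\big).\tag{7}$$

The constants in $O(\epsilon)$ below depend only on $M,C,R$ and $\tau$.

For an upload of client $c$, put $a^c_i=P(c\mid x_i)(t^c_i-t_i)\in[-1,1]$. Admissibility gives

$$C\epsilon^{-2}\big(a^c_j-(1-\epsilon)\bar a^c\big)\ge-\tau\log2\quad\text{for all }j.$$

So $a^c_j-\bar a^c\ge-O(\epsilon)$. These $M$ numbers sum to zero, and therefore each is $O(\epsilon)$ in absolute value.

The server adds $\sum_ca^c_i$ to $t_i$. By induction, $t_i=\bar t+O(\epsilon)$ throughout the first $R$ rounds. Since $a^c_i\le P(c\mid x_i)(1-t_i)$ for every $i$,

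$$\bar a^c\le\min_iP(c\mid x_i)\,(1-\bar t)+O(\epsilon).$$

Summing over clients gives $1-\bar t_{r+1}\ge(1-\omega_M)(1-\bar t_r)-O(\epsilon)$. After $R$ rounds,

$$1-\max_it_i\ge(1-\omega_M)^R-O(\epsilon).$$

Raise every $t_i$ by $1-\max_it_i$. By (7),

$$U(\pi_R)\ge\epsilon^{-1}(1-\max_it_i)-\tau\log2.$$

Averaging (7) over $j$ gives $U(\pi_0)\le\epsilon^{-1}+\tau\log2$. Setting all $t_i=1$ gives $U(\pi_0)\ge\epsilon^{-1}-\tau\log2$, which is positive for small $\epsilon$. Hence $U(\pi_R)/U(\pi_0)\ge(1-\omega_M)^R-O(\epsilon)$.

**(c)** Choose $x_1,\dots,x_M$ so that no client has all of them in its support. Let $\mathcal Y=\{0,1\}$, $\mathbf r(x,0)=0$, and

$$\mathbf r(x_i,1)=\frac1{\rho(x_i)}\Big(\mathbf e_i-\frac\sigma M\mathbf 1\Big),\qquad \mathbf r(x,1)=-\mathbf 1\ \text{ for all other }x,$$

where $\sigma\in\{1/2,3/2\}$. The initial policy always answers $0$.

Each client misses some $x_j$. On every prompt in its support, answering $1$ strictly lowers objective $j$. Its only admissible upload at $\pi_0$ is therefore the unchanged policy, for either value of $\sigma$.

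For $\sigma=3/2$, every policy other than $\pi_0$ has a smaller sum of objectives, so the server must stay at $\pi_0$. For $\sigma=1/2$, it sees the same uploads and, by induction, also stays. In that instance, answering $1$ on $x_1,\dots,x_M$ raises every objective by $1/2$. ∎

### C.2 Proof of Remark 4.2

Take two prompts $x,x'$ in the support of client $c$. Let the only nonzero rewards be

$$\mathbf r(x,1)=\frac{\mathbf e_1-\mathbf e_2}{\rho_c(x)},\qquad \mathbf r(x',1)=\frac{\mathbf e_2-\mathbf e_1}{\rho_c(x')}.$$

Let client $c$ switch both answers from $0$ to $1$, while the other clients change nothing. These uploads are admissible. The global objective vector changes by

$$\frac1C\Big(\frac{W(c\mid x)}{P(c\mid x)}-\frac{W(c\mid x')}{P(c\mid x')}\Big)(\mathbf e_1-\mathbf e_2).$$

This vector has a negative coordinate unless the two ratios are equal. ∎

### C.3 Proof of Proposition 4.3

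Each $J^j(\pi_r)$ is nondecreasing and bounded. Its increments are at least $\frac1C\sum_cU_c(\pi_r)$, so $U_c(\pi_r)\to0$ for every $c$.

Let $\pi_\infty$ be a limit point. By continuity $U_c(\pi_\infty)=0$. Lemma B.1 then gives $\pi_\infty=\pi^{\lambda^c}$ on the support of $\rho_c$, for some $\lambda^c$. Injectivity forces clients with a common prompt to have the same weights, and connectivity gives a common value $\lambda^*$. Thus $\pi_\infty=\pi^{\lambda^*}$. This is the unique maximizer of $\sum_j\lambda^*_jJ^j$, so it is Pareto-optimal.

All limit points have the same objective vector, so uniqueness gives $\pi_r\to\pi^{\lambda^*}$. Finally, the minimum in (2) tends to zero. Every limit point of $\lambda^c_r$ therefore induces $\pi^{\lambda^*}$ on the client's support, and equals $\lambda^*$ by injectivity. ∎

### C.4 Proof of Theorem 4.4

**(a)** We first check that $0\le\ell_x\le2$ on $\Delta_M$ along the run. For $\tau=0$ this is immediate. For $\tau>0$, comparing $\pi^\lambda_x$ with $\pi_x^{\rm ref}$ in the weighted objective gives $\tau\,\mathrm{KL}(\pi^\lambda_x\|\pi^{\rm ref}_x)\le1$. Every $\pi_{r,x}$ is a mixture of such distributions or equals $\pi^{\rm ref}_x$. By convexity its penalty is at most $1$, so $\ell_x\le2$.

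Apply Lemma B.2 with the batches as clients. Each global objective gains at least the average batch gap, which is nonnegative. Let $v_r$ be the expectation of this average, and let $u_r=\mathbb E\,U(\pi_r)$. Then $u_{r+1}\le u_r-v_r$.

Condition on $\pi_r$ and apply Lemmas B.4 and B.5 to $\ell_x/2$ at each client. Then use Lemma B.3 and Jensen's inequality over clients and over $\pi_r$:

$$\tfrac12\omega_Mu_r\le\frac1{2C}\sum_c\mathbb E\,U_c(\pi_r)\le H_B(v_r/2).$$

Put $\xi_r=B\omega_Mu_r/(48M)$ and $m=Bv_r/2$. The last display says $2\xi_r\le m+m^{1/M}$, so $m\ge\min\{\xi_r,\xi_r^M\}$. Therefore

$$\xi_{r+1}\le\xi_r-\eta\min\{\xi_r,\xi_r^M\},\qquad\eta=\frac{\omega_M}{24M}.$$

Let $h=\lfloor R/2\rfloor$ and assume $\xi_R>0$. If $\xi_h\ge1$, the first $h+1$ steps each contract by $1-\eta$, and $u_R\le e^{-\eta R/2}u_0$.

Otherwise, for $h\le r<R$, Bernoulli's inequality gives

$$\xi_{r+1}^{-(M-1)}\ge\xi_r^{-(M-1)}+(M-1)\eta\ge\xi_r^{-(M-1)}+\omega_M/48.$$

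There are at least $R/2$ such steps, so $\xi_R\le(96/(\omega_MR))^{1/(M-1)}$. The two cases give the stated bound.

**(b)** All clients hold the same $N$ distinct prompts. For each $i\le M$, exactly $pN$ prompts have type $i$, with

$$\mathbf r(x,0)=\tfrac1{2M}\mathbf 1,\qquad \mathbf r(x,1)=\mathbf e_i.$$

The remaining prompts have zero rewards. The initial policy always answers $0$.

Let $T_i$ be the sum of $\pi_x(1)$ over prompts of type $i$. Up to a constant, $J^j=\big(T_j-\frac1{2M}\sum_iT_i\big)/N$. Raising all $T_i$ equally shows that

$$U(\pi)\ge\frac{pN-\max_iT_i}{2N}.\tag{8}$$

In one batch, let $a_i$ be the total change in probability on prompts of type $i$. Admissibility means $a_j\ge\frac1{2M}\sum_ia_i$ for all $j$. Summing gives $\sum_ia_i\ge0$, and hence every $a_j\ge0$. If a type is missing from the batch, then $\sum_ia_i\le0$, so all $a_i$ vanish.

For $B<M$, every batch misses a type. Taking $p=1/M$ and $N=BM$ in (8) proves the second claim.

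For $B\ge M$, choose a rational $p$ with

$$\tfrac15R^{-1/(M-1)}\le pB\le\tfrac14R^{-1/(M-1)}.$$

Then $Mp\le1$. Choose $N$ divisible by $B$ with $pN$ an integer. By a union bound, a given typed prompt shares its batch with all other types with probability at most

$$(pN)^{M-1}(B/N)^{M-1}=(pB)^{M-1}.$$

Each typed prompt in such a batch contributes at most $1$ to $\sum_ia_i$, and the server averages over clients. After $R$ rounds,

$$\mathbb E\sum_iT_i\le RM\,pN\,(pB)^{M-1}\le M4^{-(M-1)}pN\le pN/2.$$

Now (8) gives $\mathbb E\,U(\pi_R)\ge p/4\ge R^{-1/(M-1)}/(20B)$. ∎

### C.5 Proof of Theorem 4.7 and Remark 4.8

**Progress in one round.** Fix $r$ and $c$, and abbreviate the local quantities as $\vartheta_k=\theta^c_{r,k}$, $V_k$ and $e_k$. Write the local step as $\vartheta_{k+1}=\vartheta_k+\alpha v_k$.

Cauchy–Schwarz gives $\|v_k\|\le G\sqrt{V_k}$. First-order optimality of the weights gives

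$$\frac1B\sum_i\hat A_j(z_i)\,\big(\lambda\cdot\hat A(z_i)\big)\ge V_k\quad\text{for every }j.$$

On the batch, $w_j(\vartheta_k)\cdot\psi_{\vartheta_k}$ differs from $\hat A_j$ by at most $e_k$ in root mean square. Therefore

$$w_j(\vartheta_k)\cdot v_k\ge V_k-e_k\sqrt{V_k}\ge\tfrac34V_k-e_k^2.\tag{9}$$

Replacing $w_j(\vartheta_k)$ by $w_j(\theta_r)$ and summing over $k$ costs at most

$$L\sum_k\|\vartheta_k-\theta_r\|\,\|v_k\|\le\frac{L\alpha}2\Big(\sum_k\|v_k\|\Big)^2\le\frac{L\alpha KG^2}2\sum_kV_k.\tag{10}$$

Let $S_r=\frac1C\sum_{c,k}V^c_{r,k}$. The server step and the bound $\|\mu F^{-1}\|\le1$ give

$$\nabla J^j(\theta_r)\cdot(\theta_{r+1}-\theta_r)=\frac{\mu\alpha}C\sum_{c,k}w_j(\theta_r)\cdot v^c_{r,k},\qquad\|\theta_{r+1}-\theta_r\|^2\le\alpha^2KG^2S_r.$$

Combine these with smoothness, (9) and (10):

$$J^j(\theta_{r+1})-J^j(\theta_r)\ge\mu\alpha\Big[\Big(\frac34-\frac{\alpha KLG^2(1+\mu)}{2\mu}\Big)S_r-\frac1C\sum_{c,k}(e^c_{r,k})^2\Big].$$

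The step-size condition makes the coefficient of $S_r$ at least $1/2$. This proves (3).

Let $\bar V$ be the average of $\mathbb EV^c_{r,k}$ over $r,c,k$. Summing (3) over rounds for $j=1$ gives

$$\bar V\le2\delta.\tag{11}$$

**From batches to clients.** Define

$$q_c(\theta)=\min_{\lambda\in\Delta_M}\mathbb E_{\nu_c^\theta}(\lambda\cdot A^\theta)^2,$$

and define $q(\theta)$ in the same way using $\nu^\theta$.

The batch minimum computed with true advantages is at most $2V_k+2e_k^2$. Condition on the past and apply Lemma B.4 to the functions $\lambda\mapsto(\lambda\cdot A^{\vartheta_k}(z_i))^2$, which take values in $[0,1]$. This gives

$$q_c(\vartheta_k)\le H_B\big(\mathbb E[2V_k+2e_k^2\mid\text{past}]\big).\tag{12}$$

By Assumption 4.5(b), $\sqrt{q_c}$ is $L$-Lipschitz. Since $\mu\le G^2$, the step-size condition implies $L^2\alpha^2K^2G^2\le\mu/(4(1+\mu)^2)\le1/16$. Thus

$$q_c(\theta_r)\le2q_c(\vartheta_k)+2L^2\|\vartheta_k-\theta_r\|^2\le2q_c(\vartheta_k)+\frac1{8K}\sum_{i<K}V_i.\tag{13}$$

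**From clients to the federation.** Cauchy–Schwarz gives $\mathcal G\le G^2q$. Lemma B.3, applied to $\ell_x(\lambda)=\mathbb E_{\nu^\theta_x}(\lambda\cdot A^\theta)^2$, gives

$$\omega_Mq(\theta)\le\frac1C\sum_cq_c(\theta).\tag{14}$$

Average (13) over $r,c,k$. Then use (11), (12) and the concavity of $H_B$:

$$\frac{\omega_M}{G^2R}\sum_{r<R}\mathbb E\,\mathcal G(\theta_r)\le2H_B(2\bar V+2\varepsilon^2)+\frac{\bar V}8\le2H_B(6\delta)+\frac\delta4\le12H_B(\delta)+\frac\delta4.$$

The right side is at most $145M\big(\delta+(B\delta)^{1/M}/B\big)$, which proves (4). ∎

**Verification of Remark 4.8.** Overlap is used only in (14). The matrix condition in the remark gives $q_c\ge\omega q$ directly.

For models with $\varepsilon=0$, take the one-step setting with $\tau>0$ and

$$\pi_\theta(y\mid x)\propto\pi_x^{\rm ref}(y)\,e^{\theta\cdot\varphi(x,y)},$$

with features chosen so that $F\succ0$. Let $\mathbf r_j=a_j\cdot\varphi$ up to a function of the prompt. This includes tabular softmax policies with arbitrary rewards, after fixing one logit per prompt. Then $A^\theta_j=(a_j-\tau\theta)\cdot\psi_\theta$, so an exact critic gives $\varepsilon=0$.

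Suppose that $\mathcal L=\{\theta:J^j(\theta)\ge J^j(\theta_0)\text{ for all }j\}$ is bounded. This holds when $\pi_{\theta_0}$ is close enough to some $\pi^\lambda$. Indeed, every policy in $\mathcal L$ is then at least as close to $\pi^\lambda$ in pooled KL divergence, so its probabilities are bounded away from zero.

Let $\Theta$ be a closed ball containing the unit neighborhood of $\mathcal L$, and rescale the rewards and $\tau$ together so that $|A^\theta_j|\le1$ on $\Theta$. The constants in Assumption 4.5 exist by compactness. If $\alpha$ also satisfies $\alpha KG\le1$, a round that starts in $\mathcal L$ stays in $\Theta$, and by (3) it ends in $\mathcal L$. By induction, both assumptions hold for the entire run. ∎
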